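# Three Views Remove Canonical Dominance from Second-Order Source Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width guarantees for nonlinear canonical correlation analysis (CCA) assume *first-order canonical dominance*: the weakest canonical correlation must exceed the square of the strongest. We ask whether more views can replace this assumption when the objective may use only feature covariances. In the Gaussian multi-view model, the threshold is exactly three views. With two views, no covariance criterion identifies any model that violates dominance. With three or more, the sum of pairwise linear centered kernel alignments identifies almost every model, in all dimensions and at every sufficient width, with no whitening or regularization. Its maximizers are affine in the sources, retain every correlated direction, and are unique up to similarities. The proof uses Perron–Frobenius theory for positive maps. We also prove stability and show that, with polylogarithmically many randomly oriented views, the optimal features reproduce the geometry of the posterior mean of the shared latent.

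## 1 Introduction

Han et al. (2026b) study nonlinear CCA when each view is an unknown injective function of a noisy linear measurement of a shared Gaussian vector. Their finite-width guarantee requires the nonzero canonical correlations $t_1\ge\dots\ge t_r$ of each pair of views to satisfy $t_r>t_1^2$. Otherwise the square of the strongest factor is at least as predictable as the weakest factor and can take its place. The requirement is severe: if $t_1=0.9$, every other nonzero correlation must exceed $0.81$.

In that analysis, each new view brings more pairs that must satisfy the condition. We ask whether new views can make it unnecessary:

> *How many views does an objective built only from feature covariances need in order to recover generic sources?*

The answer is three, and a familiar objective achieves it. We replace each pairwise CCA term by the linear centered kernel alignment (CKA). With two views this objective generically collapses to one feature. With three, a direction that is canonical for one pair is not canonical for the next, and optimality propagates it through the whole correlated subspace. The propagation preserves polynomial degree, so it reaches every weak linear factor and no nonlinear one.

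Our contributions are the following.

- For at least three views and almost all mixing matrices, every CKA maximizer is an injective affine image of the correlated sources (Theorem 5.1, Corollary 1). Paired data along any connected graph of views suffice.
- For two views, dominance is necessary for every covariance criterion. Some exceptional models remain for any number of views (Theorem 5.2).
- Near-maximizers are close to maximizers (Theorem 5.3). With $O(\log^3 q)$ random views of a $q$-dimensional latent, the optimum approximates the posterior mean with dimension-free distortion (Theorem 5.4).

## 2 Related Work

**Identifiability of Nonlinear CCA.** Han et al. (2026a) prove two-view affine identifiability under dominance. Han et al. (2026b) introduce the multi-view model used here. Klindt et al. (2026) treat equal canonical correlations. Wang and Gao (2026) show that dominance is necessary and sufficient for their whitened two-view prediction loss. Theorem 5.2 extends the necessity to all covariance criteria. The competition between harmonics and weak factors is older and is well known in slow feature analysis (Sprekeler et al., 2014).

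**Objectives Beyond Second Order.** Dominance can be avoided by using more of the feature distribution. Wang and Gao (2026) require jointly Gaussian features and an information-preserving encoder. Mikulasch and Zenke (2026) combine mutual information maximization with distribution matching. Our result needs no entropy term, Gaussianity constraint or invertible encoder. To our knowledge it is the first in which a covariance criterion identifies generic Gaussian sources.

**Matrix Correlations and Positive Maps.** Linear CKA (Cortes et al., 2012; Kornblith et al., 2019) is the RV coefficient of Escoufier (1973). Kiers et al. (1994) use RV coefficients for linear generalized canonical analysis.

Our proof adapts three known ideas. Guo and Zhang (2019) show, for scalar Gaussian views, that raising the Hermite degree contracts the spectrum. The multiplier certificate for multi-set correlation appears in Hanafi and ten Berge (2003). Perron–Frobenius theory for positive maps is due to Evans and Høegh-Krohn (1978). We prove the versions we need.

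## 3 Problem Formulation

**Multi-view Generative Process.** Following Han et al. (2026b), for $i\in[N]$ with $N\ge2$ let
$$x_i=g_i(s_i),\qquad s_i=A_ic+\epsilon_i,\qquad A_i\in\mathbb R^{p_i\times q}.$$
The vectors $c,\epsilon_1,\dots,\epsilon_N$ are independent standard Gaussians, and each $g_i$ is an unknown injective Borel map. Put
$$W_i=(I+A_iA_i^\top)^{-1/2},\qquad u_i=W_is_i,\qquad B_i=W_iA_i.$$
Then $u_i\sim\mathcal N(0,I)$, and for $i\ne j$,
$$R_{ij}:=\operatorname{Cov}(u_i,u_j)=B_iB_j^\top,\qquad \beta:=\max_i\|B_i\|_{\rm op}^2<1.$$
The nonzero singular values of $R_{ij}$ are $t_{ij,1}\ge\dots\ge t_{ij,r_{ij}}$. *Dominance* for this pair means $t_{ij,r_{ij}}>t_{ij,1}^2$.

**Latent Structure.** Views are paired along the edges $\mathcal E$ of a connected graph, and we assume $R_{ij}\neq0$ on every edge. We write $j\sim i$ for adjacency. The *correlated subspace* of view $i$ is
$$\mathcal V_i=\sum_{j\sim i}\operatorname{col}(R_{ij}),\qquad r_i=\dim\mathcal V_i\le\min(p_i,q).$$
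Let $V_i$ be an orthonormal basis matrix of $\mathcal V_i$. A family of subspaces $\mathcal W_i\subseteq\mathcal V_i$ is *invariant* if $R_{ij}\mathcal W_j\subseteq\mathcal W_i$ whenever $j\sim i$.

**Assumption 1 (Irreducibility).** The only invariant families are $(0)_i$ and $(\mathcal V_i)_i$.

This says that the correlated sources do not split into two systems that are uncorrelated along every edge. It places no bound on ratios of canonical correlations.

**Learning Objective.** An encoder of width $d$ is a tuple $f$ of square-integrable maps $f_i$ into $\mathbb R^d$. Write $\Sigma_{ij}=\operatorname{Cov}(f_i(x_i),f_j(x_j))$.

**Definition 1 (Covariance Criterion).** A *covariance criterion* is any function of $(\Sigma_{ij})_{i,j}$ with values in $[-\infty,\infty)$. The value $-\infty$ encodes constraints such as whitening. A criterion *identifies* a model if it has a maximizer and every maximizer satisfies
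$$f_i(x_i)=L_iV_i^\top u_i+\text{const}\quad\text{a.s.},\qquad \operatorname{rank}L_i=r_i,\qquad i\in[N].\tag{1}$$

Once (1) holds, linear CCA of the features returns the pairwise subspaces $\operatorname{col}(R_{ij})$ along all edges, and hence their intersections. These are the targets of Han et al. (2026b).

## 4 Preliminaries

**Notations.** Unmarked norms and inner products are Euclidean, Frobenius or Hilbert–Schmidt. The symbol $\sum_{(i,j)}$ denotes a sum over *ordered* adjacent pairs. The normalized Hermite polynomial of degree $a$ is $\psi_a$.

### 4.1 Multi-view Kernel Alignment

The criterion of Han et al. (2026b) and the one we study are
$$J_{\rm CCA}=\sum_{\{i,j\}\in\mathcal E}\big\|\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1/2}\big\|_*,\qquad
J_{\rm CKA}=\sum_{\{i,j\}\in\mathcal E}\frac{\|\Sigma_{ij}\|^2}{\|\Sigma_{ii}\|\,\|\Sigma_{jj}\|}.$$
Each is set to $-\infty$ where undefined. The second allows singular feature covariances.

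### 4.2 Hermite Decomposition

Since $g_i$ has a Borel inverse on its image, features range over all square-integrable functions of $u_i$. Let $\mathcal H_i$ be the space of centered ones. Define $T_{ij}:\mathcal H_j\to\mathcal H_i$ by $\langle\varphi,T_{ij}\chi\rangle=\mathbb E[\varphi(u_i)\chi(u_j)]$.

For unit vectors $y,z$, Mehler's formula gives
$$\mathbb E[\psi_a(y^\top u_i)\psi_b(z^\top u_j)]=\delta_{ab}(y^\top R_{ij}z)^a.\tag{2}$$
Identifying $\psi_a(y^\top u_i)$ with $y^{\otimes a}$ yields the standard orthogonal decomposition (Janson, 1997, Chapter 4)
$$\mathcal H_i=\bigoplus_{a\ge1}\operatorname{Sym}^a(\mathbb R^{p_i}),\qquad T_{ij}=\bigoplus_{a\ge1}R_{ij}^{\otimes a}.\tag{3}$$

Let $F_i:\mathbb R^d\to\mathcal H_i$ send the $k$th basis vector to the $k$th centered feature. Then $\Sigma_{ii}=F_i^*F_i$ and $\Sigma_{ij}=F_i^*T_{ij}F_j$. The *normalized kernel* $K_i=F_iF_i^*/\|\Sigma_{ii}\|$ is positive semidefinite (PSD) with unit norm, and its range is the span of the centered features. Cyclicity of the trace gives
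$$J_{\rm CKA}(f)=\tfrac12\sum_{(i,j)}\langle K_i,T_{ij}K_jT_{ji}\rangle.\tag{4}$$
We write $K_i^{ab}$ for the block of $K_i$ between degrees $a$ and $b$. We regard $p_i\times p_i$ matrices as operators supported on degree one.

## 5 Theory

### 5.1 An Optimality Certificate in All Degrees

For linear features, (4) becomes the compact finite-dimensional problem
$$\ell^\star=\max\Big\{\ell(Z):=\tfrac12\sum_{(i,j)}\langle Z_i,R_{ij}Z_jR_{ji}\rangle\ :\ Z_i\succeq0,\ \|Z_i\|=1\Big\}.\tag{5}$$

**Lemma 1 (Linear Certificate).** *For every maximizer $Z$ of (5) there are $\mu_i>0$ such that*
$$\sum_{j\sim i}R_{ij}Z_jR_{ji}=\mu_iZ_i.\tag{6}$$
*On tuples of real, possibly nonsymmetric, $p_i\times p_i$ matrices, define*
$$\langle Y,Y'\rangle_\mu=\sum_i\mu_i\langle Y_i,Y_i'\rangle,\qquad (\mathcal TY)_i=\mu_i^{-1}\sum_{j\sim i}R_{ij}Y_jR_{ji}.$$
*Then $\mathcal T$ is self-adjoint, and $D(Y):=\|Y\|_\mu^2-\langle Y,\mathcal TY\rangle_\mu\ge0$ for all $Y$.*

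Fix such a $Z$. The same multipliers control all nonlinear encoders.

**Lemma 2 (Cost of Nonlinearity).** *Every encoder with all $\Sigma_{ii}\ne0$, of any width, satisfies*
$$2\big(\ell^\star-J_{\rm CKA}(f)\big)\ \ge\ D(K^{11})+(1-\beta)\,\|K-K^{11}\|_\mu^2.$$

The weakest canonical correlation does not appear in the coefficient $1-\beta$.

### 5.2 Source Identifiability

Let $\Delta=1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue of $\mathcal T$ on symmetric tuples, counted with multiplicity.

**Theorem 5.1 (Identifiability without Dominance).** *Let $d\ge\max_ir_i$.*

1. *The maximum of $J_{\rm CKA}$ is $\ell^\star$. The maximizers are exactly the encoders*
$$f_i(x_i)=\alpha_iG_iu_i+\text{const},\qquad \alpha_i>0,$$
*for which $(G_i^\top G_i)_i$ maximizes (5).*
2. *Under Assumption 1, problem (5) has a unique maximizer $Z$. It satisfies $\operatorname{col}(Z_i)=\mathcal V_i$ for all $i$, and $\Delta>0$. Hence $J_{\rm CKA}$ identifies the model, and each optimal $f_i$ is unique up to translation, scaling and an orthogonal map.*

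**Remark 1 (Surplus width and nuisance).** The optimal $\Sigma_{ii}$ has rank exactly $r_i$, so the dimension need not be known. The theorem also holds if $x_i=g_i(s_i,n_i)$ with $g_i$ injective and $n_i$ conditionally independent of the other views given $s_i$. In that case $\mathcal H_i$ gains a summand annihilated by every $T_{ji}$, and Lemma 2 is unchanged. The nuisance is therefore discarded at every sufficient width.

**Proposition 1 (Generic Irreducibility).** *Let $N\ge3$. For every connected graph and all dimensions $q,p_1,\dots,p_N\ge1$, Lebesgue-almost every $(A_i)_i$ has all $R_{ij}\neq0$ and satisfies Assumption 1.*

**Corollary 1 (Three Views Suffice).** *For $N\ge3$, the criterion $J_{\rm CKA}$ identifies almost every model at every width $d\ge\max_ir_i$, and in particular at every $d\ge q$.*

The width bound is optimal by (1). The number of views is optimal by the next result. Call a model *aligned* if each $\mathcal V_i$ has orthonormal coordinates $y_{i1},\dots,y_{ir}$ with
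$$\operatorname{Cov}(y_{ik},y_{jl})=\delta_{kl}\,\kappa_{ik}\kappa_{jk}\quad(i\ne j),\qquad 0<\kappa_{ik}<1.$$
Every two-view model is aligned, with $\kappa_{ik}=\sqrt{t_k}$.

**Theorem 5.2 (Two Views Do Not Suffice).** *If a model is aligned and $\kappa_{ir}\le\kappa_{i1}^2$ for all $i$, then no covariance criterion of any width identifies it. In particular, a two-view model is identified by some covariance criterion if and only if $t_r>t_1^2$.*

This holds even for criteria designed with knowledge of the model. It does not exclude multi-stage procedures that learn many polynomial features and then select among them.

Aligned models with $r\ge2$ are reducible, and the experiments of Han et al. (2026b) use such models. A single criterion covers both their assumption and ours. Let $\sigma_{ij,1}\ge\dots\ge\sigma_{ij,d}$ be the canonical correlations of the features, padded with zeros, and set
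$$J_{\rm hyb}(f)=\max_{L_i\in\mathbb R^{d\times d}}J_{\rm CKA}\big((L_if_i)_i\big)+\sum_{\{i,j\}\in\mathcal E}\sum_{k=1}^d\max\{\sigma_{ij,k},\sigma_{ij,1}^2\}.$$

**Corollary 2 (Either Assumption Suffices).** *Let $d\ge\max_ir_i$. Suppose that Assumption 1 holds or that every edge satisfies dominance. Then $f$ maximizes $J_{\rm hyb}$ if and only if, for each $i$, the span of the centered features contains all coordinates of $V_i^\top u_i$.*

### 5.3 Stability and Conditioning

**Theorem 5.3 (Approximate Maximizers).** *Under Assumption 1, let $\gamma=\min\{\Delta,1-\beta\}$. If $J_{\rm CKA}(f)\ge\ell^\star-\varepsilon$, then*
$$\sum_i\mu_i\|K_i-Z_i\|^2\le\frac{4\varepsilon}{\gamma}.$$
*Moreover, with $Z_i^+$ the pseudoinverse, every $a\in\mathcal V_i$ satisfies*
$$\min_{w\in\mathbb R^d}\operatorname{Var}\big(a^\top u_i-w^\top f_i(x_i)\big)\le\frac{4\varepsilon}{\gamma\mu_i}\,\|Z_i^{+}a\|^2.$$

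**Remark 2 (Trained encoders).** Suppose a function class contains an $\varepsilon_0$-optimal encoder, and the empirical criterion is uniformly within $\xi$ of $J_{\rm CKA}$ on that class. Then Theorem 5.3 applies to its empirical maximizers with $\varepsilon=\varepsilon_0+2\xi$.

Near a reducible model, $\Delta$ or the positive eigenvalues of $Z_i$ can be small. For randomly oriented views we can control both.

**Theorem 5.4 (Recovery of the Posterior Geometry).** *Let the graph be complete and let $A_i=A\Theta_i$, where $A\in\mathbb R^{p\times q}$ is fixed and the $\Theta_i$ are independent Haar orthogonal matrices. Put $B=(I+AA^\top)^{-1/2}A$ and $\bar Z=BB^\top/\|BB^\top\|$. Suppose the $q$ eigenvalues of $B^\top B$ have empirical variance at least $v>0$.*

*There is a constant $C$, depending only on $v$, with the following property. If $\tau,\delta\in(0,\tfrac12)$ and*
$$N\ge C\tau^{-2}\log^3(q/\delta),$$
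*then with probability at least $1-\delta$, Assumption 1 holds, $\Delta\ge v/4$, and*
$$(1-\tau)\bar Z\preceq Z_i\preceq(1+\tau)\bar Z\qquad\text{for all }i.$$

**Remark 3 (Interpretation).** We have $\mathbb E[c\mid x_i]=B_i^\top u_i$ and $B_iB_i^\top=BB^\top$. Up to one scale per view, squared distances between optimal features therefore equal those between posterior means within a factor $1\pm\tau$. This includes arbitrarily weak directions.

The proofs are in the supplementary material.

## 6 Analytical Examples

**Three views in the plane.** Take the complete graph with $B_i=\operatorname{diag}(\sqrt{b_1},\sqrt{b_2})\,\Theta^i$, where $\Theta$ is rotation by $120^\circ$ and $1>b_1>b_2>0$.

The sum of $R_{12}R_{21}$ and $R_{13}R_{31}$ is diagonal with distinct entries, and their difference is off-diagonal and nonzero. They thus have no common eigenvector. All $R_{ij}$ are invertible, so Assumption 1 holds.

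Let $\mu>0$ solve $\sum_kb_k^2/(\mu+b_k^2)=2/3$. Put $z_k=b_k/(\mu+b_k^2)$ and $Z_0=\operatorname{diag}(z_1,z_2)$. Then $\sum_jB_j^\top Z_0B_j=I$, so
$$\sum_{j\ne i}R_{ij}Z_0R_{ji}=\operatorname{diag}(b_k-b_k^2z_k)=\mu Z_0.$$
A positive definite solution of (6) is optimal (Appendix A), so $Z_i=Z_0/\|Z_0\|$.

For $(b_1,b_2)=(0.9,0.05)$, every pair has canonical correlations near $0.513$ and $0.088$. The second is below even the cube of the first, yet CKA recovers it with $z_2/z_1\approx0.16$.

At width two, $J_{\rm CCA}$ gives invertible linear features the value $\|R_{ij}\|_*<0.61$ per pair. The features $(u_{i1},\psi_2(u_{i1}))$ score $0.45+0.45^2>0.65$. By continuity, $J_{\rm CCA}$ fails on an open set of three-view models, so the change of criterion is needed.

**High dimension.** In Theorem 5.4, let $p=q\ge64$ and let $B^\top B$ have eigenvalues $k/(2q)$ for $k\in[q]$. One may take $v=1/64$.

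More than half of these eigenvalues are at least $1/4$. For any two views, some unit vector $y$ therefore satisfies both $B_i^\top B_i\succeq\frac14yy^\top$ and $B_j^\top B_j\succeq\frac14yy^\top$. This gives $t_{ij,1}^2\ge1/16$, whereas $t_{ij,q}\le1/(2\sqrt q)\le1/16$. Every pair violates dominance, while the constant in Theorem 5.4 is absolute.

## 7 Discussion and Conclusion

Canonical dominance is the exact limit of covariance criteria with two views. With three views it is unnecessary outside a null set, and CKA alone both prevents collapse and excludes nonlinear features.

Our results concern Gaussian sources and global or near-global population optima. We report no experiments and give no convergence guarantee for gradient methods. Widths below $\max_ir_i$ remain open, as does conditioning for a fixed number of views in high dimension.

# Supplementary Material

## A Proof of Lemma 1

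**Step 1: Stationarity.** Put $M_i=\sum_{j\sim i}R_{ij}Z_jR_{ji}\succeq0$. As a function of $Z_i$, the objective is $\langle Z_i,M_i\rangle$ plus a constant. Hence $M_i=\mu_iZ_i$ with $\mu_i=\|M_i\|$.

Suppose $M_i=0$. Choose $j\sim i$ and unit singular vectors with $R_{ij}b=ta$, $R_{ji}a=tb$ and $t>0$. From $a^\top M_ia=0$ we get $Z_jb=0$. Replacing $Z_i$ by $aa^\top$ leaves the objective unchanged. Next replace $Z_j$ by the feasible matrix $\sqrt{1-s^2}\,Z_j+s\,bb^\top$. For small $s>0$ this gains at least $st^2-O(s^2)>0$, a contradiction. Thus $\mu_i>0$.

The operator $\mathcal T$ is self-adjoint because $R_{ji}=R_{ij}^\top$. By (6), $\mathcal TZ=Z$ and $2\ell(Z)=\sum_i\mu_i$. Therefore
$$2\ell(Z)-2\ell(Z')=D(Z')=D(Z'-Z)\qquad\text{for all feasible }Z'.\tag{7}$$

**Step 2: A PSD top eigenvector.** For singular value decompositions $Y_i=\sum_k\sigma_ka_kb_k^\top$ and $Y_j=\sum_l\sigma'_la'_lb_l'^\top$,
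$$\begin{aligned}
\langle Y_i,R_{ij}Y_jR_{ji}\rangle&=\sum_{k,l}\sigma_k\sigma_l'\,(a_k^\top R_{ij}a'_l)(b_k^\top R_{ij}b'_l)\\
&\le\tfrac12\sum_{k,l}\sigma_k\sigma_l'\big[(a_k^\top R_{ij}a'_l)^2+(b_k^\top R_{ij}b'_l)^2\big].
\end{aligned}$$
Put $Y^L_i=(Y_iY_i^\top)^{1/2}$ and $Y^R_i=(Y_i^\top Y_i)^{1/2}$. Summing over adjacent pairs gives
$$\langle Y,\mathcal TY\rangle_\mu\le\tfrac12\langle Y^L,\mathcal TY^L\rangle_\mu+\tfrac12\langle Y^R,\mathcal TY^R\rangle_\mu.$$
The three tuples have equal norms. Hence the largest eigenvalue $\rho\ge1$ of $\mathcal T$ has an eigenvector $Y$ with all $Y_i\succeq0$.

**Step 3: The top eigenvalue is one.** If $\rho>1$, then $\langle Y,Z\rangle_\mu=0$. Each summand is nonnegative, so $\langle Y_i,Z_i\rangle=0$ for every $i$. For small $s>0$ the tuple
$$Z_i'=\sqrt{1-s^2\|Y_i\|^2}\,Z_i+sY_i$$
is feasible, and
$$D(Z'-Z)=s^2(1-\rho)\|Y\|_\mu^2+O(s^3)<0.$$
By (7) this contradicts optimality. So $\rho=1$ and $D\ge0$. ∎

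Section 6 uses a converse. If a feasible $Z$ solves (6) with all $Z_i\succ0$ and $\mu_i>0$, it cannot be orthogonal to the eigenvector of Step 2. Then $\rho=1$, and (7) shows that $Z$ is optimal.

## B Proof of Lemma 2

Since $\|K_i\|=1$, we have $2\ell^\star=\|K\|_\mu^2$. By (3) and (4),
$$2(\ell^\star-J_{\rm CKA})=\sum_{a,b\ge1}\Big[\|K^{ab}\|_\mu^2-\sum_{(i,j)}\big\langle K_i^{ab},R_{ij}^{\otimes(a+b)}K_j^{ab}\big\rangle\Big],$$
where $K_i^{ab}$ is viewed as a tensor of order $n=a+b$. The series converges absolutely by Cauchy–Schwarz. Its $(1,1)$ term is $D(K^{11})$.

For $n\ge3$, apply $B_i^\top$ to each of the last $n-2$ indices of $K_i^{ab}$. Slice the result into $p_i\times p_i$ matrices $Y_i^\omega$, indexed by $\omega\in[q]^{n-2}$. Using $R_{ij}=B_iB_j^\top$ on those indices and then Lemma 1,
$$\sum_{(i,j)}\big\langle K_i^{ab},R_{ij}^{\otimes n}K_j^{ab}\big\rangle
=\sum_\omega\langle Y^\omega,\mathcal TY^\omega\rangle_\mu
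\le\sum_\omega\|Y^\omega\|_\mu^2
\le\beta^{\,n-2}\|K^{ab}\|_\mu^2.$$
Each such block therefore contributes at least $(1-\beta)\|K^{ab}\|_\mu^2$. ∎

## C Proof of Theorem 5.1

**Step 1: Maximizers are affine.** By (6), $\operatorname{col}(Z_i)\subseteq\mathcal V_i$. Hence $Z_i=G_i^\top G_i$ for some $G_i\in\mathbb R^{d\times p_i}$. The features $G_iu_i$ attain $\ell^\star$, which is the maximum by Lemmas 1 and 2.

For any maximizer, Lemma 2 forces $K=K^{11}$. The centered features span the range of $K_i$, so they are linear in $u_i$. For linear features $J_{\rm CKA}=\ell(K)$, which proves part 1.

**Step 2: Nonzero PSD fixed points have full support.** Let $Y\neq0$ be a PSD tuple with $\mathcal TY=Y$. The column space of a sum of PSD matrices is the sum of their column spaces. Thus
$$\operatorname{col}(Y_i)=\sum_{j\sim i}R_{ij}\operatorname{col}(Y_j).$$
These spaces form a nonzero invariant family. Assumption 1 gives $\operatorname{col}(Y_i)=\mathcal V_i$ for all $i$. This applies in particular to $Z$.

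**Step 3: Uniqueness.** Let $Y$ be any symmetric fixed point of $\mathcal T$. Each $Y_i$ is supported on $\mathcal V_i$, where $Z_i$ is positive definite. Let $s$ be the largest real number with $Y_i-sZ_i\succeq0$ for all $i$.

Then $Y-sZ$ is a PSD fixed point that is singular on some $\mathcal V_i$. By Step 2 it vanishes. So the eigenvalue $1$ is simple on symmetric tuples, and $\Delta>0$.

By (7), any maximizer $Z'$ of (5) has $D(Z')=0$. It is therefore a multiple of $Z$, and normalization gives $Z'=Z$. Finally, $G_i^\top G_i=Z_i$ determines $G_i$ up to a left orthogonal factor and forces its row space to be $\mathcal V_i$. This gives (1). ∎

## D Proofs of Proposition 1 and Corollary 1

**Step 1: A sufficient condition.** Suppose the nonzero singular values on each edge are distinct. The $k$th *canonical pair* of edge $\{i,j\}$ consists of unit vectors $a_{ij,k}\in\mathbb R^{p_i}$ and $a_{ji,k}\in\mathbb R^{p_j}$ with
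$$R_{ij}a_{ji,k}=t_{ij,k}\,a_{ij,k},\qquad R_{ji}a_{ij,k}=t_{ij,k}\,a_{ji,k}.$$
Link two canonical pairs if they have nonorthogonal vectors in a common view. We claim that Assumption 1 holds when this graph of links is connected.

Let $(\mathcal W_i)$ be invariant. The symmetric matrix $R_{ij}R_{ji}$ preserves $\mathcal W_i$, so its simple eigenvector $a_{ij,k}$ lies in $\mathcal W_i$ or in $\mathcal W_i^\perp$. Also $a_{ij,k}\in\mathcal W_i$ if and only if $a_{ji,k}\in\mathcal W_j$.

Each canonical pair thus lies inside the family or orthogonal to it. Linked pairs are of the same kind, so by connectivity all pairs are. The canonical vectors of view $i$ span $\mathcal V_i$, which proves the claim.

**Step 2: The condition is generic.** The map $A\mapsto(I+AA^\top)^{-1/2}A$ is a diffeomorphism onto the open operator-norm unit ball. It therefore suffices to check the condition for almost all unrestricted matrices $B_i$, or equivalently for independent standard Gaussian ones.

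Fix distinct $i,j,l$ and condition on $B_i\ne0$ and $B_j$. The columns of $R_{il}=B_iB_l^\top$ are independent nondegenerate Gaussians in $\operatorname{col}(B_i)$. So the law of $R_{il}$ has the same null sets as that of a standard Gaussian matrix with columns in this space.

Such a matrix is almost surely nonzero with distinct nonzero singular values. By rotation invariance, each corresponding left singular vector spans a uniformly distributed line in $\operatorname{col}(B_i)$. The vectors $a_{ij,k}$ lie in this space and are fixed by the conditioning. Almost surely, then, $\langle a_{ij,k},a_{il,k'}\rangle\neq0$ for all $k,k'$.

Thus any two canonical pairs on distinct edges sharing a vertex are linked. A connected graph with $N\ge3$ has at least two edges and a connected line graph, so the graph of links is connected. Corollary 1 now follows from Theorem 5.1. ∎

## E Proof of Theorem 5.2

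The hypothesis forces $r\ge2$. Put $\zeta_i=\kappa_{ir}/\kappa_{i1}^2\in(0,1]$. Define $\tilde y_i$ by replacing the last coordinate of $y_i$ with
$$\tilde y_{ir}=\zeta_i\,\psi_2(y_{i1})+\sqrt{1-\zeta_i^2}\;\psi_{i+2}(y_{i1}).$$
This variable is centered, has unit variance, and is uncorrelated with every linear function of the sources. For $i\neq j$, the degrees $2$, $i+2$ and $j+2$ are distinct, so (2) gives
$$\operatorname{Cov}(\tilde y_{ir},\tilde y_{jr})=\zeta_i\zeta_j(\kappa_{i1}\kappa_{j1})^2=\kappa_{ir}\kappa_{jr}.$$
Hence $(\tilde y_i)_i$ and $(y_i)_i$ have the same joint covariance.

If $(L_iy_i)_i$ maximizes a covariance criterion with every $L_i$ injective, then so does $(L_i\tilde y_i)_i$. The latter features are independent of $y_{ir}$ and violate (1).

For two views, the hypothesis is $t_r\le t_1^2$. When $t_r>t_1^2$, Corollary 1 of Han et al. (2026b) states that the whitened maximizers of $J_{\rm CCA}$ at width $r$ are orthogonal images of the canonical coordinates. This gives the converse. ∎

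## F Proof of Corollary 2

Set $t_{ij,k}=0$ for $k>r_{ij}$. By (3), the singular values of $T_{ij}$ in degrees at least two are at most $t_{ij,1}^2$. The $\sigma_{ij,k}$ are singular values of the compression of $T_{ij}$ to the two feature spans. Therefore
$$\max\{\sigma_{ij,k},\sigma_{ij,1}^2\}\le\max\{t_{ij,k},t_{ij,1}^2\}.$$
The first term of $J_{\rm hyb}$ is at most $\ell^\star$. Its inner maximum is attained, since the unit PSD kernels on a finite-dimensional span form a compact set.

If each feature span contains $\mathcal V_i$, all these bounds hold with equality. Such encoders are maximizers, and every maximizer must attain every bound.

Under Assumption 1, equality in the first term gives the required containment by Theorem 5.1.

Under dominance, equality gives $\sigma_{ij,k}=t_{ij,k}$ for $k\le r_{ij}$. The feature span of view $i$ then contains orthonormal $\varphi_1,\dots,\varphi_{r_{ij}}$ with $\sum_k\|T_{ji}\varphi_k\|^2\ge\sum_kt_{ij,k}^2$. Dominance strictly separates the top $r_{ij}$ eigenvalues of $T_{ij}T_{ji}$ from the rest. The equality case of Ky Fan's principle shows that the $\varphi_k$ span $\operatorname{col}(R_{ij})$. Summing over $j\sim i$ gives $\mathcal V_i$. ∎

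## G Proof of Theorem 5.3

Put $M=\sum_i\mu_i=\|K\|_\mu^2=\|Z\|_\mu^2$ and $s=\langle K,Z\rangle_\mu/M\in[0,1]$. The tuple $K^{11}$ is symmetric, so $D(K^{11})\ge\Delta\|K^{11}-sZ\|_\mu^2$. Lemma 2 gives
$$2\varepsilon\ge\gamma\|K-sZ\|_\mu^2=\gamma M(1-s^2)\ge\gamma M(1-s)=\tfrac\gamma2\|K-Z\|_\mu^2.$$
For $a\in\mathcal V_i$, the function $K_iZ_i^+a$ lies in the feature span. Its distance from $a=Z_iZ_i^+a$ is at most $\|K_i-Z_i\|\,\|Z_i^+a\|$. ∎

## H Proof of Theorem 5.4

All implied constants depend only on $v$. Note that $q\ge2$ and that all $R_{ij}\neq0$ almost surely. Put
$$\eta=\sqrt{8\log(4q^2/\delta)/N},\qquad k=\lceil2v^{-1}\log q\rceil.$$
Then $1/N\le\eta^2$, and taking $C$ large makes $k\eta/\tau$ as small as we wish.

**Step 1: Concentration.** Let $P_i=B_i^\top B_i$, $m=\operatorname{tr}(P_i^2)/q\in[v,1]$ and $E=I/\sqrt q$. On symmetric $q\times q$ matrices define $\mathcal P_i(X)=P_iXP_i$ and $\bar{\mathcal P}=\frac1N\sum_i\mathcal P_i$. Each $\mathcal P_i$ is a PSD contraction.

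The self-adjoint operator $\mathbb E\mathcal P_i$ commutes with orthogonal conjugation. It acts as $m$ on $E$, and as a scalar $\theta$ on the irreducible space of traceless symmetric matrices. Its trace is $\frac12[(\operatorname{tr}P_i)^2+\operatorname{tr}P_i^2]$, which gives
$$m-\theta=\frac{q^2}{q^2+q-2}\Big[m-\Big(\frac{\operatorname{tr}P_i}{q}\Big)^2\Big]\ge\frac v2.$$

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For $N$ independent centered symmetric $n\times n$ matrices of operator norm at most one, their average has operator norm above $\eta$ with probability at most $2ne^{-N\eta^2/8}$. Applying it twice, with probability at least $1-\delta$,
$$\|\bar{\mathcal P}-\mathbb E\mathcal P_1\|_{\rm op}\le\eta,\qquad\|\bar{\mathcal P}(I)-mI\|_{\rm op}\le\eta.\tag{8}$$
We work on this event.

**Step 2: The multipliers.** Let $Z$ maximize (5). Put $Y_i=B_i^\top Z_iB_i$ and $Y=\frac1N\sum_iY_i$. Then $\|Y_i\|\le1$ and
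$$2\ell(Z)=N^2\|Y\|^2-\sum_i\|Y_i\|^2.$$
For the competitor $Z_i=\bar Z$, the corresponding average has inner product $\sqrt m$ with $E$. Optimality therefore gives $\|Y\|^2\ge m-1/N$.

Write $\hat Y=Y/\|Y\|=\sqrt{1-s^2}\,E+sE'$, with $s\ge0$ and $E'$ a unit traceless symmetric matrix. By Cauchy–Schwarz,
$$\|Y\|=\frac1N\sum_i\langle Z_i,B_i\hat YB_i^\top\rangle\le\langle\hat Y,\bar{\mathcal P}\hat Y\rangle^{1/2}.$$
Since $\langle E,\bar{\mathcal P}E\rangle=m$ exactly, (8) yields
$$m-\eta^2\le\|Y\|^2\le m+2\eta s-(v/2-\eta)s^2.$$
Hence $s=O(\eta)$ and $\|Y-\sqrt m\,E\|=O(\eta)$.

With $\nu_i=\mu_i/N$, equation (6) reads
$$\nu_iZ_i=B_i(Y-Y_i/N)B_i^\top.\tag{9}$$
Taking norms and using $\|B_iEB_i^\top\|=\sqrt m$ gives $\nu_i=m+O(\eta)$.

**Step 3: From Frobenius norm to operator norm.** Let $\mathcal S=\frac1N\sum_i\nu_i^{-1}\mathcal P_i$. This operator is PSD and within $O(\eta)$ of $m^{-1}\mathbb E\mathcal P_1$. By the Weyl and Davis–Kahan inequalities, its second eigenvalue is at most $1-v/4$, and it has a unit top eigenvector $H$ with $\|H-E\|=O(\eta)$.

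The map $\mathcal S$ also preserves the PSD order, and $\|\mathcal S(I)-I\|_{\rm op}=O(\eta)$ by (8). Thus, for $l\le k$ and symmetric $X$,
$$\|\mathcal S^l(I)-I\|_{\rm op}=O(k\eta),\qquad\|\mathcal S^lX\|_{\rm op}=O(\|X\|_{\rm op}).\tag{10}$$

By (9), $\nu_iY_i=\mathcal P_i(Y-Y_i/N)$, and $0\preceq Y-Y_i/N\preceq Y$. It follows that $\|Y_i\|_{\rm op}=O(\|Y\|_{\rm op})$. Averaging over $i$ gives $\|Y-\mathcal SY\|_{\rm op}=O(\|Y\|_{\rm op}/N)$. Telescoping with (10),
$$\|Y-\mathcal S^kY\|_{\rm op}=O(k\eta)\,\|Y\|_{\rm op}.\tag{11}$$

Set $\alpha=\langle Y,H\rangle/\langle I,H\rangle=\sqrt{m/q}\,(1+O(\eta))$. The matrix $Y-\alpha I$ is orthogonal to $H$ and has norm $O(\eta)$. Since $(1-v/4)^k\le q^{-1/2}$,
$$\|\mathcal S^k(Y-\alpha I)\|=O(\eta\alpha).\tag{12}$$

Combining (10)–(12) gives $\|Y-\alpha I\|_{\rm op}=O(k\eta)(\|Y\|_{\rm op}+\alpha)$. As $k\eta$ is small, this implies $\|Y\|_{\rm op}\le2\alpha$ and hence
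$$\big\|Y-Y_i/N-\sqrt{m/q}\,I\big\|_{\rm op}=O(k\eta)\sqrt{m/q}.$$
Substitute this into (9) and use $\bar Z=B_iB_i^\top/\sqrt{qm}$. We obtain
$$(1-O(k\eta))\bar Z\preceq Z_i\preceq(1+O(k\eta))\bar Z,$$
which is the stated bound.

**Step 4: Gap and irreducibility.** For a symmetric tuple $X$, let $\mathcal GX=\sum_iB_i^\top X_iB_i$. Then
$$\langle X,\mathcal TX\rangle_\mu=\|\mathcal GX\|^2-\sum_i\|B_i^\top X_iB_i\|^2\le\|\mathcal GX\|^2.$$
With the adjoint taken for $\langle\cdot,\cdot\rangle_\mu$, we have $\mathcal G\mathcal G^*=\mathcal S$. The min–max principle gives $\lambda_2(\mathcal T)\le\lambda_2(\mathcal S)\le1-v/4$.

Finally, suppose a nontrivial invariant family exists, with orthogonal projectors $\Pi_i$. Invariance in both directions gives $\Pi_iR_{ij}=R_{ij}\Pi_j$, so $(\Pi_iZ_i\Pi_i)_i$ is a fixed point of $\mathcal T$. By Step 3, $\operatorname{col}(Z_i)=\operatorname{col}(B)\supseteq\mathcal V_i$. This fixed point is therefore nonzero, and it has smaller rank than $Z$ in some view. That contradicts $\lambda_2(\mathcal T)<1$, so Assumption 1 holds. ∎
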